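# Local Dual Repairs: Safe Lower Bounds That Converge Faster Than the Residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order method can prune a branch-and-bound node only after its infeasible dual iterates are turned into a valid lower bound. Pivi, Liu and Lodi obtained such a bound with error proportional to the fixed-point residual and to the radius of a bounded set containing all feasible points. We introduce a repair that cancels the dual violation with short runs on tilted objectives. It replaces the global radius by a local one, at a cost logarithmic in the global radius. When the primal solution is unique, the bound converges faster than the residual. Under a Hölder error bound with exponent $\theta\in(0,1)$, its error after $N$ total steps improves from $O(N^{-1/(1-\theta)})$ to $O(N^{-(1+\theta)/(1-\theta)})$. The repair also extends to unbounded feasible sets, provided the set of minimizers is bounded. Matching lower bounds for deterministic methods show that the rate, the logarithm and the cost of unboundedness are optimal.

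## 1 Introduction

Sparse regression, facility location and portfolio selection all lead to mixed-integer programs with convex relaxations. Branch and bound (BnB) solves them by bounding from below, at every node, a problem of the form

$$
P^\star:=\inf_{\beta\in\mathbb R^p}P(\beta),\qquad P(\beta):=f(A\beta)+g(\beta)+h(K\beta).\tag{1}
$$

Here $f$, $g$ and $h$ are proper, closed and convex, and $f$ is $L_f$-smooth. The last term encodes the constraints of the node.

First-order methods scale well on (1), but their dual iterates usually violate a dual equality constraint. Pivi, Liu and Lodi [1] showed how to extract a safe bound $\mathrm{LB}^t\le P^\star$ from any iterate $z^t$. Their main theorem states that

$$
P^\star-\mathrm{LB}^t\le\Big(R_z+\frac{R_\beta}{\sqrt\sigma}\Big)e^t+\frac{L_f\|A\|^2}{2s}(e^t)^2.\tag{2}
$$

In (2), $e^t$ is the Condat–Vũ residual, $R_z$ bounds the distance to a saddle point, and $\sigma,s$ are step-size constants. The number $R_\beta$ is the radius, around a minimizer, of a compact set $D\supseteq\operatorname{dom}P$. This set is either supplied (their Assumption 2) or implied by Lipschitz continuity of $g^*$ (their Assumption 1).

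Two difficulties remain. First, the violation is charged over all of $D$, however close the iterate is to a solution. The estimate is therefore linear in $e^t$, and loose variable bounds weaken it proportionally. Second, the theorem does not apply when the feasible set is unbounded.

We address both with one operation. We tilt the objective in the direction of the violation and run a few steps. These steps produce a valid inequality for the original problem whose violation points the opposite way. Mixing it in halves the violation, and the resulting loss depends only on the near-optimal points.

Our contributions are as follows.

1. We replace $R_\beta$ in (2) by a local radius plus $2^{-k}R_\beta$, where $k$ is the number of tilted runs (Theorem 1). The case $k=0$ contains both estimates of [1].
2. For a unique primal solution, we obtain error $o(e^t)$. Under a Hölder error bound we obtain $O((e^t)^{1+\theta})$, at the same order of cost as the base method (Corollary 1 and Theorem 2).
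3. We replace Assumptions 1 and 2 of [1] by boundedness of the set of minimizers, with no bound known in advance (Theorem 3).
4. We prove matching oracle lower bounds (Theorem 4). They also show that no deterministic base method can obtain our rate from (2).

## 2 Related Works

**Lower Bound for Pruning.** The closest work is [1], and our one-step estimate refines its Lemma 3. Charging a dual violation against variable bounds is classical in linear programming [2], and Dünner et al. [3] use bounded supports in a similar way. Convex combinations of affine minorants are the accuracy certificates of Nemirovski, Onn and Rothblum [4]. Recent work gives accelerated certificates on bounded domains [5], certificates from a known distance bound [6], and compressed certificates [7]. These results rely on a known bounded set or a known strongly convex term.

**Dual Feasibility.** Jansson [8] solves perturbed linear programs to obtain rigorous bounds. Steffy and Wolter [9] project a dual solution and shift it toward an interior point that is reused across the tree. Feasibility polishing [10] runs a first-order method on auxiliary feasibility problems. Our halving loop is the successive approximation used to prove the open mapping theorem, and it is related to von Neumann's algorithm [11]. Our preprocessing for unbounded domains resembles optimization-based bound tightening [12]. What we add is a bound on the loss and the cost of each correction in terms of one local radius, and a schedule of corrections that attains the optimal rate.

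**Convergence Rates.** Our analysis of tilted runs builds on the ergodic estimates of Chambolle and Pock [13]. For residuals, Halpern iteration and its restarts are analyzed in [14, 15, 16]. Liu, Lodi and Shafiee [17] prove linear convergence of safe bounds for two-term problems, under quadratic growth and dual interiority. We treat three-term problems and Hölder exponents, and we do not need $\operatorname{dom}g^*$ to have an interior.

**Oracle Complexity.** Our lower bounds use the resisting oracle of Nemirovski [18] and a chain split between two proximal terms, as in Woodworth and Srebro [19]. We apply these devices to certifying a value, on instances whose primal solution is known from the start.

## 3 Preliminaries

### 3.1 Node Relaxation

Write $F:=f\circ A$ and $L:=L_f\|A\|^2$. Unmarked norms are Euclidean. In [1], $K$ stacks identity matrices and $h$ is a sum of indicators. We allow any matrix $K$ and any proper closed convex $h$.

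As in [1], we assume that

$$\mathcal L(\beta,\nu):=F(\beta)+g(\beta)+\langle\nu,K\beta\rangle-h^*(\nu)$$

has a saddle point $z^\star=(\beta^\star,\nu^\star)$. Let $Z^\star$ be the set of saddle points and $S$ the set of minimizers of $P$.

### 3.2 First-order Primal-dual Splitting Method

A Condat–Vũ step [20, 21] from $z=(\beta,\nu)$ with *tilt* $w\in\mathbb R^p$ is

$$
\begin{aligned}
\beta^+&=\operatorname{prox}_{\sigma g}\big(\beta-\sigma(\nabla F(\beta)+w+K^\top\nu)\big),\\
\nu^+&=\operatorname{prox}_{\tau h^*}\big(\nu+\tau K(2\beta^+-\beta)\big).
\end{aligned}\tag{3}
$$

Let $T$ be this map for $w=0$. It is continuous, and its set of fixed points is $Z^\star$. We keep the step-size condition of [1], namely $s:=\sigma^{-1}-\tau\|K\|^2>0$ and $s\ge L/2$. Define

$$M:=\begin{bmatrix}\sigma^{-1}I&-K^\top\\-K&\tau^{-1}I\end{bmatrix},\qquad e(z):=\|z-Tz\|_M .$$

Nearest saddle points are always taken in the $M$-norm. For every $r=(r_\beta,r_\nu)$,

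$$
s\|r_\beta\|^2\le\|r\|_M^2,\qquad \sqrt\sigma\,\|(Mr)_\beta\|\le\|r\|_M,\qquad \sqrt\tau\,\|(Mr)_\nu\|\le\|r\|_M.\tag{4}
$$

The first inequality follows by minimizing over $r_\nu$. The others are the Cauchy–Schwarz inequality in $\langle\cdot,\cdot\rangle_M$, applied to vectors with one zero block.

### 3.3 Safe Lower Bounds in Branch and Bound

A *cut* is an affine function $\ell\le P$. Convex combinations of cuts are cuts. Step (3) gives

$$
\begin{aligned}
u^+&:=\sigma^{-1}(\beta-\beta^+)-\nabla F(\beta)-w-K^\top\nu\in\partial g(\beta^+),\\
\gamma^+&:=\tau^{-1}(\nu-\nu^+)+K(2\beta^+-\beta),\qquad \nu^+\in\partial h(\gamma^+).
\end{aligned}
$$

Hence, for every tilt, the following function is a cut for the untilted problem:

$$
\ell(x):=F(\beta)+\langle\nabla F(\beta),x-\beta\rangle+g(\beta^+)+\langle u^+,x-\beta^+\rangle+h(\gamma^+)+\langle\nu^+,Kx-\gamma^+\rangle.\tag{5}
$$

Define the *slack* of a cut as $B(\ell):=P^\star-\ell(\beta^\star)\ge0$. If $D\supseteq S$ is compact and $R_\beta:=\max_{\beta\in D}\|\beta-\beta^\star\|$, then

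$$
0\le P^\star-\min_D\ell\le B(\ell)+R_\beta\|\nabla\ell\|.\tag{6}
$$

For $w=0$, the slope of (5) is the dual violation $V$ of [1], and $\min_D\ell$ is their violation-based bound.

## 4 Methodology

### 4.1 Local Radius

Given a saddle point $z^\star$, let

$$G(\beta,y):=F(\beta)+g(\beta)+h(K\beta+y)-\langle\nu^\star,y\rangle-P^\star .$$

This function is closed and convex, and $G(\beta,0)=P(\beta)-P^\star$. The Fenchel–Young inequality gives $G(\beta,y)\ge\mathcal L(\beta,\nu^\star)-P^\star\ge0$. For $\rho>0$, define the *local radius*

$$
R(\rho):=\sup\Big\{\|\beta-\beta^\star\|-\frac{\sqrt\sigma}{\rho}\,G(\beta,y)\;:\;\sqrt\tau\,\|y\|\le\rho\Big\}.\tag{7}
$$

Only nearly feasible and nearly optimal points contribute to (7). The algorithms never evaluate it. We also set

$$\rho_\infty:=\sqrt\sigma\,\liminf_{\|\beta\|\to\infty}P(\beta)/\|\beta\|.$$

Under either assumption of [1], $\operatorname{dom}P$ is bounded, so $\rho_\infty=\infty$.

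**Lemma 1 (Local Radius).** *We have $\rho_\infty>0$ if and only if $S$ is bounded. In that case $R$ is nonnegative, nondecreasing and finite on $(0,\rho_\infty)$. Moreover,*

$$\lim_{\rho\downarrow0}R(\rho)=\max_{\beta\in S}\|\beta-\beta^\star\|,$$

*uniformly for $z^\star$ in bounded subsets of $Z^\star$.*

### 4.2 Safe Lower Bound Computation

Tilted runs use the smaller primal step $\hat\sigma:=(\sigma^{-1}+s)^{-1}$. Let $\hat M$ be $M$ with $\hat\sigma$ in place of $\sigma$.

> **Algorithm 1: Probe$(z,w)$**
>
> *Input:* a point $z$ and a tilt $w$ of size $\rho:=\sqrt\sigma\|w\|>0$.
>
> 1. Starting from $z_0=z$, take steps (3) with tilt $w$ and step sizes $(\hat\sigma,\tau)$.
> 2. Stop at the first $N\ge1$ with $\|z_0-z_N\|_{\hat M}\le N\rho/3$.
> 3. Return the mean of the $N$ cuts (5).

> **Algorithm 2: Compute Safe Lower Bound**
>
> *Input:* a point $z$, sizes $\rho_0,\dots,\rho_{k-1}$, and a compact convex set $D\supseteq S$.
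>
> 1. Let $\ell$ be the cut of the step $z\mapsto Tz$, and set $v_0:=\nabla\ell$.
> 2. For $j=0,\dots,k-1$, leaving the loop if $v_j=0$, set
> $$\lambda_j:=\frac{\sqrt\sigma\|v_j\|}{\rho_j},\qquad \ell_j:=\mathrm{Probe}(z,v_j/\lambda_j),\qquad v_{j+1}:=v_j+\lambda_j\nabla\ell_j.$$
> 3. Set $\tilde\ell:=(\ell+\sum_j\lambda_j\ell_j)/(1+\sum_j\lambda_j)$.
> 4. Return $\mathrm{LB}:=\min_D\tilde\ell$.

Both algorithms store a constant number of vectors and solve no linear system. They leave the base method unchanged.

**Theorem 1.** *Let $z$ be any point and $z^\star$ any saddle point. Put*

$$e:=e(z),\qquad\delta:=\|z-z^\star\|_M,\qquad\Gamma(\rho):=\delta+\frac{2R(\rho)}{\sqrt\sigma}.$$

*For any $k\ge0$ and $\rho_0,\dots,\rho_{k-1}\in(0,\rho_\infty)$, Algorithm 2 takes at most $\sum_{j<k}\big(1+9\Gamma(\rho_j)/\rho_j\big)$ tilted steps, and*

$$
0\le P^\star-\mathrm{LB}\le\Big(\delta+\sum_{j<k}2^{-j-1}\Gamma(\rho_j)+\frac{2^{-k}R_\beta}{\sqrt\sigma}\Big)e.\tag{8}
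$$

**Remark 1.** For $k=0$, estimate (8) is (2) with $\delta\le R_z$ in place of $R_z$ and without the quadratic term. This also covers the repaired bound of [1] under their Assumption 1. Indeed, if $g^*$ is $L_{g^*}$-Lipschitz, then $\operatorname{dom}g$ lies in the ball $D$ of radius $L_{g^*}$ about the origin [22, Corollary 13.3.3]. Since $g^*(u^+-V)\le g^*(u^+)+L_{g^*}\|V\|$, their bound is at least $\min_D\ell$, and $R_\beta=L_{g^*}+\|\beta^\star\|$.

The proof uses three further lemmas. Lemmas 1–4 are proved in Appendix A.

**Lemma 2 (One-step Estimate).** *For a step (3) with cut $\ell$, let $r:=z-z^+$ and $y:=\gamma^+-K\beta^+$. Then $Mr=(\nabla\ell+w,\,y)$ and*

$$
B(\ell)+G(\beta^+,y)\le\langle r,z^+-z^\star\rangle_M-\langle w,\beta^+-\beta^\star\rangle+\tfrac L2\|r_\beta\|^2.\tag{9}
$$

*The same holds for the step size $\hat\sigma$, with $\hat M$ in place of $M$. For the step $z\mapsto Tz$, we have $\|\nabla\ell\|\le e/\sqrt\sigma$ and $B(\ell)\le\delta e$.*

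**Lemma 3 (Cost and Slack of a Probe).** *A probe of size $\rho<\rho_\infty$ stops within $1+9\Gamma(\rho)/\rho$ steps. Its output $\bar\ell$ satisfies*

$$\|\nabla\bar\ell+w\|\le\tfrac12\|w\|,\qquad B(\bar\ell)\le\tfrac12\rho\,\Gamma(\rho).$$

*The first inequality holds for every probe that stops, whatever its size.*

**Lemma 4 (Cancellation).** *Run Line 2 of Algorithm 2 from an arbitrary vector $v_0$, with sizes below $\rho_\infty$. Then*

$$\|v_j\|\le2^{-j}\|v_0\|,\qquad\lambda_jB(\ell_j)\le2^{-j-1}\sqrt\sigma\,\|v_0\|\,\Gamma(\rho_j).$$

*Proof of Theorem 1.* The $j$-th probe has size $\rho_j$, so Lemma 3 gives the step count. The function $\tilde\ell$ is a convex combination of cuts, so it is a cut. Its slope is the last $v_j$ divided by $1+\sum_j\lambda_j\ge1$. Lemmas 2 and 4 therefore give

$$\|\nabla\tilde\ell\|\le\frac{2^{-k}e}{\sqrt\sigma},\qquad B(\tilde\ell)\le B(\ell)+\sum_j\lambda_jB(\ell_j)\le\delta e+e\sum_{j<k}2^{-j-1}\Gamma(\rho_j).$$

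Substituting into (6) proves (8). ∎

### 4.3 Convergence Faster Than the Residual

The first consequence requires no error bound and applies to any base method.

**Corollary 1.** *Let $\{z^t\}$ be bounded with $e^t:=e(z^t)\to0$, and let $\varepsilon>0$. There are $k$ and $\rho$ such that Algorithm 2 with $\rho_j\equiv\rho$ takes a number of steps bounded independently of $t$, and*

$$P^\star-\mathrm{LB}^t\le\Big(\frac{2\operatorname{diam}S}{\sqrt\sigma}+\varepsilon\Big)e^t\qquad\text{for all large }t.$$

*Proof.* Apply Theorem 1 at the saddle point nearest to $z^t$. These saddle points form a bounded set. Their distances $\delta^t$ tend to zero, because every cluster point of $\{z^t\}$ is a fixed point of $T$. The factor in (8) is at most

$$2\delta^t+\big(2R(\rho)+2^{-k}\operatorname{diam}D\big)/\sqrt\sigma .$$

Choose $\rho$ small by Lemma 1, and then $k$ large. For this $\rho$, the numbers $\Gamma(\rho)$ are bounded in $t$, and so is the step count. ∎

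If the primal solution is unique, letting $\varepsilon$ decrease slowly gives $P^\star-\mathrm{LB}^t=o(e^t)$, with a repair cost that grows as slowly as we wish. The dual solution need not be unique.

To obtain rates, fix a starting point $z^0$ with nearest saddle point $\bar z$, and let

$$\Omega:=\{z:\ \|z-\bar z\|_M\le\|z^0-\bar z\|_M,\ \ e(z)\le e(z^0)\}.$$

**Condition EB$(\theta,H,\bar\rho)$.** We have $e(z^0)\le\bar\rho<\rho_\infty$, and $\Gamma(\rho)\le H\rho^\theta$ for every $z\in\Omega$ and every positive $\rho\in[e(z),\bar\rho]$. Here $\Gamma$ is computed at the saddle point nearest to $z$.

This condition follows from the usual Hölder error bound, as proved in Appendix B.

**Lemma 5 (Error Bounds).** *Let $S$ be a singleton and $e(z^0)\le\bar\rho<\rho_\infty$. Suppose that on each bounded set, $\operatorname{dist}_M(z,Z^\star)\le Ce(z)^\theta$ for some $C$. Then EB$(\theta,H,\bar\rho)$ holds for some $H$. If instead $F,g,h$ are semialgebraic, it holds for some $H$ and some $\theta\in(0,1]$.*

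Using the size $e$ for every probe would multiply the cost by a logarithm. Later probes have smaller weights, however, so they can use larger and cheaper tilts. This makes the logarithm additive.

**Theorem 2.** *Assume EB$(\theta,H,\bar\rho)$ with $0<\theta<1$, and let $0<\eta\le\bar\rho$. At any $z\in\Omega$ with $e(z)\le\eta$, run Algorithm 2 with*

$$\rho_j=\min\{\bar\rho,(3/2)^j\eta\},\qquad k=\Big\lceil\log_2\Big(1+\frac{\operatorname{diam}D}{\sqrt\sigma\,\eta}\Big)\Big\rceil.$$

*Then*

$$0\le P^\star-\mathrm{LB}\le3H\eta^{1+\theta}+\eta^2 .$$

*Restarted Halpern iteration finds such a point. The total number of steps, including the repair, is at most*

$$1+\frac{35H}{1-\theta}\,\eta^{\theta-1}+\big(1+9H\bar\rho^{\,\theta-1}\big)k .$$

*Neither $H$ nor $\theta$ is an input.*

*Proof.* We have $\delta\le H\eta^\theta$ and $\Gamma(\rho_j)\le(3/2)^jH\eta^\theta$. Also $\sum_{j\ge0}2^{-j-1}(3/2)^j=2$ and $2^{-k}R_\beta/\sqrt\sigma\le\eta$. The error estimate now follows from (8).

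For $x\in[0,1]$, concavity gives $1-(2/3)^x\ge x/3$ and $1-2^{-x}\ge x/2$. Hence the number of tilted steps is at most

$$k+9H\sum_{j<k}\rho_j^{\theta-1}\le\big(1+9H\bar\rho^{\,\theta-1}\big)k+\frac{27H}{1-\theta}\,\eta^{\theta-1}.$$

The map $T$ is nonexpansive in the $M$-norm (Appendix A). Lieder [14] proved that, for a nonexpansive map on a Hilbert space, the iteration $x_{j+1}=\frac1{j+2}x_0+\frac{j+1}{j+2}Tx_j$ satisfies $\|x_j-Tx_j\|\le2\|x_0-x^\star\|/(j+1)$ for every fixed point $x^\star$.

Let $I\ge0$ be the least integer with $2^I\eta\ge e(z^0)$. For $i=I-1,\dots,0$, restart this iteration at the current point and stop as soon as the residual is at most $2^i\eta$. Nonexpansiveness keeps all iterates in the ball that defines $\Omega$. Residuals at restart points do not increase, so all restart points and the final point lie in $\Omega$.

Stage $i$ starts with residual at most $2^{i+1}\eta$, hence within distance $2H(2^i\eta)^\theta$ of $Z^\star$. It therefore needs at most $4H(2^i\eta)^{\theta-1}$ new evaluations of $T$. Summing, and counting $Tz^0$, gives at most $1+8H\eta^{\theta-1}/(1-\theta)$ evaluations. The last one supplies Line 1 of Algorithm 2. ∎

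**Remark 2.** For fixed problem constants, Theorem 2 reaches accuracy $\varepsilon$ in

$$O\big(\varepsilon^{-(1-\theta)/(1+\theta)}+\log(1+R_\beta/\varepsilon)\big)$$

steps. Estimate (2) with the same base method gives $O((R_\beta/\varepsilon)^{1-\theta})$. For $\theta=1/2$, the error after $N$ steps improves from $N^{-2}$ to $N^{-3}$.

### 4.4 Safe Lower Bounds on Unbounded Domains

We now assume that no set $D$ is available. Part (a) below is a one-time preprocessing step. Part (b) makes the violation exactly zero.

**Theorem 3.** *Let $S$ be bounded and $0<\rho<\rho_\infty$.*

*(a) Put $\alpha:=\rho/(4\sqrt\sigma)$. At most $2p\lceil\log_2(2\sqrt p)\rceil$ probes of size $\rho$, started at any $z^0=(\beta^0,\nu^0)$, produce a number $c_0$ such that*

$$\psi(\beta):=c_0+\alpha\|\beta-\beta^0\|_\infty\le P(\beta)\qquad\text{for all }\beta.$$

*Replace Line 4 of Algorithm 2 by*

$$
\mathrm{LB}:=\max\Big\{c_0,\ \frac{\alpha\,\tilde\ell(\beta^0)+c_0\|\nabla\tilde\ell\|_1}{\alpha+\|\nabla\tilde\ell\|_1}\Big\}.\tag{10}
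$$

*Then Theorem 1 holds at every $z$ with $D:=\{\psi\le P^\star\}$. With $\Gamma$ computed at $z^0$,*

$$\operatorname{diam}D\le\sqrt p\,\big(4\sqrt\sigma\,\Gamma(\rho)+12\|\beta^0-\beta^\star\|\big).$$

*(b) At any $z$, at most $4p$ probes of size $\rho$ and $O(p^3)$ further arithmetic operations produce a constant cut whose value is at least $P^\star-\big(\delta+\tfrac72\Gamma(\rho)\big)e$.*

*Proof.* (a) Let $a$ be one of the $2p$ signed coordinate vectors. Run Line 2 from $v_0=-a$, with $\rho_j\equiv\rho$ and $k=\lceil\log_2(2\sqrt p)\rceil$. Let $v$ be the last vector produced. By Lemma 4,

$$\|v\|_1\le\tfrac12,\qquad 0<\Lambda:=\sum_j\lambda_j\le 2\sqrt\sigma/\rho .$$

The cut $\ell_a:=\sum_j\lambda_j\ell_j/\Lambda$ has slope $(a+v)/\Lambda$. Set $c_0:=\min_a\ell_a(\beta^0)$. Given $\beta$, choose $a$ with $\langle a,\beta-\beta^0\rangle=\|\beta-\beta^0\|_\infty$. Then

$$P(\beta)\ge\ell_a(\beta)\ge c_0+\frac{\|\beta-\beta^0\|_\infty}{2\Lambda}\ge\psi(\beta).$$

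In particular, $S\subseteq D$. By Lemma 3, every probe output satisfies

$$P^\star-\ell_j(\beta^0)\le\tfrac12\rho\Gamma(\rho)+\frac{3\rho}{2\sqrt\sigma}\|\beta^0-\beta^\star\|.$$

The same bound holds for $P^\star-c_0$. The set $D$ is a cube of half-width $(P^\star-c_0)/\alpha$, which gives the diameter estimate.

The value (10) equals

$$\inf_{t\ge0}\max\{\tilde\ell(\beta^0)-t\|\nabla\tilde\ell\|_1,\ c_0+\alpha t\}=\inf_\beta\max\{\tilde\ell(\beta),\psi(\beta)\}\le P^\star.$$

On $D$, the last maximum is at least $\min_D\tilde\ell$. Outside $D$, it exceeds $P^\star\ge\min_D\tilde\ell$. Thus $\min_D\tilde\ell\le\mathrm{LB}\le P^\star$, and (8) follows.

(b) Put $\omega:=\rho/\sqrt\sigma$. For $i=1,\dots,p$, probe with a tilt of norm $\omega$ orthogonal to the earlier slopes $a_1,\dots,a_{i-1}$. Call the output $\ell_i'$ and its slope $a_i$. By Lemma 3, $\|a_i\|\le3\omega/2$, and $a_i$ is at distance at least $\omega/2$ from the span of the earlier slopes. Hence $Q:=[a_1\cdots a_p]$ satisfies $|\det Q|\ge(\omega/2)^p$. Cramer's rule and Hadamard's inequality give

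$$\|Q^{-1}v\|_\infty\le2\cdot3^{p-1}\|v\|/\omega\qquad\text{for all }v.$$

Let $\ell$ be the cut of $z\mapsto Tz$, and let $\mu:=e/(p\rho)$. Run Line 2 with $k=3p$ and $\rho_j\equiv\rho$ from $v_0:=\nabla\ell+\mu\sum_ia_i$. Its norm is at most $5e/(2\sqrt\sigma)$. If $v$ is the last vector and $x:=Q^{-1}v$, then

$$\|x\|_\infty\le5\cdot3^{p-1}8^{-p}e/\rho\le\mu.$$

The combination $\ell+\sum_i(\mu-x_i)\ell_i'+\sum_j\lambda_j\ell_j$ therefore has nonnegative weights and slope $v-Qx=0$. After normalization it is a constant cut. By Lemmas 2–4, its slack is at most $\delta e+e\Gamma(\rho)+\frac52e\Gamma(\rho)$. ∎

**Remark 3.** After the preprocessing in (a), the choice $k=0$ gives error $O(e^t)$ along any bounded sequence, with no further probes. Branching only increases $P$, so $\psi$ remains valid at all descendants of the node.

The preprocessing does not require knowing $\rho_\infty$. In round $i$, try $\rho=2^{-i}$ and abandon the round if a probe exceeds $4^i$ steps. By Lemmas 1 and 3, some round finishes. Any finished round yields a valid $\psi$, and hence the bound $\rho_\infty\ge\rho/(4\sqrt p)$ for later probes.

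Conversely, a minorant $\psi$ exists only if $S$ is bounded. If $S$ is unbounded, it contains a ray, and arbitrarily small linear perturbations of $P$ have infimum $-\infty$. No finite safe bound is then stable under such perturbations.

## 5 Optimality

This section answers three questions: a) is the logarithm of $R_\beta$ necessary? b) must the cost grow with $p$ when no set $D$ is known? c) can the exponent in Theorem 2 be improved?

It suffices to consider problems with $K=I$, $\sigma=\tau=1/2$ and $z^0=0$. The function $F$ is linear and known, and $g,h$ are indicators of two unknown closed convex sets. A *call* at a point $x$ returns, for both sets, the projection of $x$ and the support function at $x$. A step (3) and its cut cost two calls.

Given $D$, a deterministic method is *safe* if its output $\mathrm{LB}$ is at most $P^\star$ on every such problem that has a saddle point and satisfies $\operatorname{dom}P\subseteq D$.

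**Theorem 4.** *Consider a safe deterministic method that makes at most $N$ calls.*

*(a) Let $\kappa\ge1$ be an integer, $e_0>0$, and $p\ge\kappa+2N+3$. Let $D$ be the ball of radius $R_\beta\in(0,\infty]$ about the origin. There is a problem with $S=\{0\}$, $e(z^0)=e_0$, and $\Gamma(\rho)\le22\kappa\rho$ at $z^0$ and its nearest saddle point for all $\rho\ge e_0$, on which*

$$P^\star-\mathrm{LB}\ge R_\beta\,e_0\exp\big(-(N+2)/\kappa\big).$$

*In particular, $\mathrm{LB}=-\infty$ if $R_\beta=\infty$.*

*(b) Let $0<\theta<1$ and $p\ge3N+5$, and let $D$ be the unit ball. There is a problem satisfying EB$(\theta,1,1)$ on which*

$$P^\star-\mathrm{LB}\ge\tfrac1{14}\big(25(N+2)\big)^{-(1+\theta)/(1-\theta)}.$$

*On this problem, every point at which the method evaluates $T$ has residual at least $\frac1{10}(25(N+2))^{-1/(1-\theta)}$.*

The proof is in Appendix C.

For question a), apply Theorem 1 with $\rho_j\equiv e_0$ to any problem satisfying the conditions in part (a). It gives error at most $44\kappa e_0^2+\sqrt2\,2^{-k}R_\beta e_0$ after at most $199\kappa k$ tilted steps. For large $R_\beta$ and in high dimension, reaching error $45\kappa e_0^2$ therefore takes $\Theta(\kappa\log(R_\beta/(\kappa e_0)))$ calls.

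For question b), fix $\kappa$ and take $R_\beta=\infty$. Part (a) shows that any finite bound needs $\Omega(p)$ calls, and Theorem 3(b) uses $O(p)$.

For question c), part (b) matches Theorem 2 up to a constant depending on $\theta$. Its last assertion shows that the right side of (2) remains $\Omega(N^{-1/(1-\theta)})$ in the worst case, for every deterministic base method.

## 6 Conclusion

We have shown that tilted runs can cancel a dual violation at a loss governed by the near-optimal points. The resulting safe bounds depend only logarithmically on the prior radius, extend to unbounded feasible sets, and attain the optimal rate under Hölder error bounds.

The faster rates require a unique primal solution. With several minimizers, Corollary 1 retains the term $\operatorname{diam}S\cdot e^t$, and we do not know the optimal rate. When the residual already converges linearly, we claim no improvement in the order of the total cost. The results assume exact arithmetic, and we have not tested the repair in a BnB solver.

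## References

[1] F. Pivi, J. Liu, A. Lodi. First-order primal-dual repairs for scalable branch and bound. arXiv:2610.26509, 2026.

[2] A. Neumaier, O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Math. Program.* 99, 2004.

[3] C. Dünner, S. Forte, M. Takáč, M. Jaggi. Primal-dual rates and certificates. *ICML*, 2016.

[4] A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.

[5] M. X. Burns, J. Liang. Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321, 2026.

[6] B. Grimmer, A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.

[7] E. Gladin. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

[8] C. Jansson. Rigorous lower and upper bounds in linear programming. *SIAM J. Optim.* 14, 2004.

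[9] D. E. Steffy, K. Wolter. Valid linear programming bounds for exact mixed-integer programming. *INFORMS J. Comput.* 25, 2013.

[10] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, W. Schudy. PDLP: A practical first-order method for large-scale linear programming. arXiv:2501.07018, 2025.

[11] M. Epelman, R. M. Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Math. Program.* 88, 2000.

[12] A. Gleixner, T. Berthold, B. Müller, S. Weltge. Three enhancements for optimization-based bound tightening. *J. Global Optim.* 67, 2017.

[13] A. Chambolle, T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.* 159, 2016.

[14] F. Lieder. On the convergence rate of the Halpern-iteration. *Optim. Lett.* 15, 2021.

[15] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

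[16] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[17] J. Liu, A. Lodi, S. Shafiee. GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306, 2026.

[18] A. Nemirovski. Information-based complexity of linear operator equations. *J. Complexity* 8, 1992.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[20] L. Condat. A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *J. Optim. Theory Appl.* 158, 2013.

[21] B. C. Vũ. A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Adv. Comput. Math.* 38, 2013.

[22] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[23] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

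## Appendix A: Proofs of Lemmas 1–4

### Proof of Lemma 1

If $S$ is unbounded, then $\rho_\infty=0$. If $S$ is bounded, some sphere about $\beta^\star$ misses $S$. By lower semicontinuity, $P-P^\star$ has a positive lower bound on that sphere. Convexity then gives linear growth outside it, so $\rho_\infty>0$.

The point $(\beta^\star,0)$ shows that $R\ge0$, and $G\ge0$ shows that $R$ is nondecreasing. For $\rho<\rho_\infty$ and $C\ge0$, consider the closed set

$$
X(\rho,C):=\Big\{(\beta,y):\ \sqrt\tau\|y\|\le\rho,\ \ G(\beta,y)\le\frac{\rho}{\sqrt\sigma}\|\beta-\beta^\star\|+C\Big\}.\tag{11}
$$

Suppose it contains points with $t_i:=\|\beta_i-\beta^\star\|\to\infty$. Pass to a subsequence with $(\beta_i-\beta^\star)/t_i\to d$. For fixed $t>0$ and large $i$, convexity and $G(\beta^\star,0)=0$ give

$$G\Big(\beta^\star+\frac t{t_i}(\beta_i-\beta^\star),\ \frac t{t_i}y_i\Big)\le\frac{t\rho}{\sqrt\sigma}+\frac{tC}{t_i}.$$

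Lower semicontinuity yields $P(\beta^\star+td)-P^\star\le t\rho/\sqrt\sigma$ for all $t>0$, contradicting $\rho<\rho_\infty$. Thus $X(\rho,C)$ is compact.

The supremum in (7) can be restricted to $X(\rho,0)$, so it is finite and attained. As $\rho\downarrow0$, the compact sets $X(\rho,0)$ decrease to $S\times\{0\}$. Hence $\limsup_{\rho\downarrow0}R(\rho)\le\max_S\|\beta-\beta^\star\|$. The reverse inequality holds for every $\rho$, by taking $\beta\in S$ and $y=0$.

Replacing $z^\star$ by another saddle point $(\beta',\nu')$ changes $R(\rho)$ by at most $\|\beta^\star-\beta'\|+\sqrt{\sigma/\tau}\,\|\nu^\star-\nu'\|$, independently of $\rho$. This equicontinuity makes the convergence uniform on bounded subsets of the closed set $Z^\star$. ∎

### Proof of Lemma 2

By the definitions in Section 3.3,

$$\nabla\ell=\nabla F(\beta)+u^++K^\top\nu^+=(Mr)_\beta-w,\qquad y=\tau^{-1}r_\nu-Kr_\beta=(Mr)_\nu.$$

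Let $E:=F(\beta^+)-F(\beta)-\langle\nabla F(\beta),\beta^+-\beta\rangle$, so that $E\le\frac L2\|r_\beta\|^2$. Evaluating (5) at $\beta^+$ gives

$$\ell(\beta^+)=P^\star+G(\beta^+,y)-\langle y,\nu^+-\nu^\star\rangle-E.$$

Since $\ell(\beta^\star)=\ell(\beta^+)-\langle\nabla\ell,\beta^+-\beta^\star\rangle$, we obtain

$$B(\ell)+G(\beta^+,y)=\langle\nabla\ell,\beta^+-\beta^\star\rangle+\langle y,\nu^+-\nu^\star\rangle+E.$$

This proves (9). No step-size condition was used, so the argument also applies to $\hat\sigma$.

For the step $z\mapsto Tz$, inequality (4) bounds the slope. Using $G\ge0$ and $z^+=z-r$,

$$B(\ell)\le\langle r,z-z^\star\rangle_M-e^2+\frac L{2s}e^2\le\delta e.\qquad∎$$

### Proof of Lemma 3

We have $\|r\|_{\hat M}^2=\|r\|_M^2+s\|r_\beta\|^2$. Together with (4) and $L/2\le s\le\sigma^{-1}$, this gives

$$L\|r_\beta\|^2\le\|r\|_{\hat M}^2\le2\|r\|_M^2,\qquad\hat\sigma\ge\sigma/2.$$

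For the step from $z_{i-1}$ to $z_i$, the right side of (9) is therefore at most

$$\tfrac12\|z_{i-1}-z^\star\|_{\hat M}^2-\tfrac12\|z_i-z^\star\|_{\hat M}^2-\langle w,\beta_i-\beta^\star\rangle.$$

Let $\bar\ell$, $\bar\beta$ and $\bar y$ be the means of the cuts, primal outputs and vectors $y$ over $N$ steps. Put $\bar r:=(z_0-z_N)/N$ and $x:=\|\bar r\|_{\hat M}$. Then $\hat M\bar r=(\nabla\bar\ell+w,\bar y)$. Applying (4) to $\hat M$ gives

$$
\|\nabla\bar\ell+w\|\le\sqrt{2/\sigma}\;x,\qquad\sqrt\tau\|\bar y\|\le x.\tag{12}
$$

Average the one-step estimates, and use the convexity of $G$ and $z_N=z_0-N\bar r$. Since $\|z_0-z^\star\|_{\hat M}\le\sqrt2\,\delta$,

$$B(\bar\ell)\le\sqrt2\,\delta x-\frac N2x^2+\frac\rho{\sqrt\sigma}\|\bar\beta-\beta^\star\|-G(\bar\beta,\bar y).$$

Let $t:=\rho/\max\{\rho,x\}$. By (12), the point $(\beta^\star+t(\bar\beta-\beta^\star),\,t\bar y)$ is admissible in (7). Its $G$-value is at most $tG(\bar\beta,\bar y)$. Hence $\|\bar\beta-\beta^\star\|-\frac{\sqrt\sigma}\rho G(\bar\beta,\bar y)\le R(\rho)/t$, and

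$$
0\le B(\bar\ell)\le\sqrt2\,\delta x-\frac N2x^2+\max\{\rho,x\}\frac{R(\rho)}{\sqrt\sigma}.\tag{13}
$$

If the stopping test fails at $N$, then $x>\rho/3$ and $\max\{\rho,x\}\le3x$. In that case (13) gives

$$N\le\frac{2\sqrt2\,\delta+6R(\rho)/\sqrt\sigma}{x}\le\frac{9\Gamma(\rho)}\rho .$$

This proves the step count.

At the stopping time, $x\le\rho/3$. Since $\sqrt2/3<1/2$, inequality (12) gives the slope estimate, without using $\rho<\rho_\infty$. Inequality (13) gives $B(\bar\ell)\le\rho\delta/2+\rho R(\rho)/\sqrt\sigma=\rho\Gamma(\rho)/2$. ∎

### Proof of Lemma 4

With $w_j:=v_j/\lambda_j$, Lemma 3 gives $\|v_{j+1}\|=\lambda_j\|w_j+\nabla\ell_j\|\le\|v_j\|/2$. It also gives $\lambda_jB(\ell_j)\le\frac12\sqrt\sigma\|v_j\|\Gamma(\rho_j)$. Both claims follow. ∎

### Nonexpansiveness of $T$

This fact is standard [20, 21]. We include the argument to cover the boundary case $s=L/2$. Let $\Delta$ denote the difference between two untilted steps. Lemma 2, monotonicity of $\partial g$ and $\partial h$, and cocoercivity of $\nabla F$ give

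$$\langle\Delta r,\Delta z^+\rangle_M\ge\langle\Delta\nabla F,\Delta\beta-\Delta r_\beta\rangle\ge-\tfrac L4\|\Delta r_\beta\|^2.$$

Expanding $\Delta z=\Delta z^++\Delta r$ and using (4),

$$\|\Delta z\|_M^2\ge\|\Delta z^+\|_M^2+(s-L/2)\|\Delta r_\beta\|^2\ge\|\Delta z^+\|_M^2.\qquad∎$$

## Appendix B: Proof of Lemma 5

The saddle points nearest to points of $\Omega$ form a bounded set, and they share the primal part $\beta^\star$. Take one of them and $0<\rho\le\bar\rho$. Let $(\beta,y)$ attain (7).

Changing $\nu^\star$ within a bounded set changes $G$ by a bounded amount on $\{\sqrt\tau\|y\|\le\bar\rho\}$. All such maximizers therefore lie in a single compact set $X(\bar\rho,C)$ of the form (11).

If $\beta=\beta^\star$, then $R(\rho)=0$. Otherwise put

$$v:=\frac\rho{\sqrt\sigma}\,\frac{\beta-\beta^\star}{\|\beta-\beta^\star\|}.$$

By the Cauchy–Schwarz inequality, $(\beta,y)$ minimizes the convex function $G(\beta',y')-\langle v,\beta'\rangle$ subject to $\sqrt\tau\|y'\|\le\rho$. The point $(\beta^\star,0)\in\operatorname{dom}G$ is interior to this constraint. The subdifferential sum rule thus gives

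$$(v,-\lambda y)\in\partial G(\beta,y),$$

where $\lambda\ge0$, and $\lambda=0$ unless $\sqrt\tau\|y\|=\rho$.

Set $\nu:=\nu^\star-\lambda y$. The subgradient inequality at $(\beta^\star,0)$ gives $\lambda\|y\|^2\le\rho\|\beta-\beta^\star\|/\sqrt\sigma$. Hence $\|\nu-\nu^\star\|\le\sqrt{\tau/\sigma}\,\|\beta-\beta^\star\|$. Consequently, $\Omega$ and all points $z':=(\beta,\nu)$ obtained in this way lie in one closed ball $\mathcal B$, which does not depend on $\theta$.

In the variables $(\beta,K\beta+y)$, the inclusion above separates into

$$v-\nabla F(\beta)-K^\top\nu\in\partial g(\beta),\qquad\nu\in\partial h(K\beta+y).$$

Equivalently,

$$\beta=\operatorname{prox}_{\sigma g}\big(\beta-\sigma(\nabla F(\beta)+K^\top\nu)+\sigma v\big),\qquad\nu=\operatorname{prox}_{\tau h^*}\big(\nu+\tau(K\beta+y)\big).$$

Compare these identities with the untilted step from $z'$. Proximal maps are nonexpansive, so

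$$\|\beta^+-\beta\|\le\sigma\|v\|,\qquad\|\nu^+-\nu\|\le\tau\|y\|+2\sigma\tau\|K\|\|v\|.$$

Thus $e(z')\le C_1\rho$, where $C_1$ depends only on $\sigma,\tau,K$. The error bound on $\mathcal B$, uniqueness of $\beta^\star$, and (4) give

$$R(\rho)\le\|\beta-\beta^\star\|\le\operatorname{dist}_M(z',Z^\star)/\sqrt s\le C_2\rho^\theta.$$

For $z\in\Omega$ and $\rho\ge e(z)$, the error bound also gives $\delta\le C\rho^\theta$. This proves Condition EB.

If $F,g,h$ are semialgebraic, then $e$ and $\operatorname{dist}_M(\cdot,Z^\star)$ are continuous semialgebraic functions with the same zeros. The Łojasiewicz inequality [23, Corollary 2.6.7] then gives $\operatorname{dist}_M(\cdot,Z^\star)^n\le C\,e$ on the compact ball $\mathcal B$, for some $C$ and some integer $n\ge1$. Take $\theta=1/n$. ∎

## Appendix C: Proof of Theorem 4

**The subspaces.** Let $q:=1+1/\kappa$. Let $J$ be the odd element of $\{\kappa,\kappa+1\}$, and let $n$ be the even element of $\{J+N+1,J+N+2\}$. Then $p\ge n+N$. For orthonormal vectors $\phi_1,\dots,\phi_n$, define

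$$
\begin{aligned}
U&:=\operatorname{span}\big(\{\phi_1\}\cup\{\phi_j+q\phi_{j+1}:\ j<n\text{ even}\}\big),\\
W&:=\operatorname{span}\{\phi_j+q\phi_{j+1}:\ j<n\text{ odd}\}.
\end{aligned}
$$

The generators of each subspace are mutually orthogonal, and $\phi_n\perp U$.

Put $\chi_i:=\sum_{j\le i}q^{j-1}\phi_j$, $c:=\chi_J/\|\chi_J\|$ and $\xi:=\chi_n/\|\chi_n\|$. Then $c\in U$ and $\xi\in W\cap(U+\mathbb R\phi_n)$. Since $q^J\ge2$,

$$
\langle c,\xi\rangle^2=\frac{q^{2J}-1}{q^{2n}-1}\ge\frac34\,q^{-2(n-J)}\ge\frac34\exp\Big(-\frac{2(N+2)}\kappa\Big).\tag{14}
$$

For $x\in U$, put $x_j:=\langle x,\phi_j\rangle$, $x_{n+1}:=0$, and $E_j:=qx_j-x_{j+1}$ for $j\le n$. The triangle inequality gives $\|E\|\ge(q-1)\|x\|$. The even entries of $E$ vanish. The odd entries are inner products of $x$ with mutually orthogonal vectors in $W^\perp$ of norm at most $\sqrt5$. Therefore

$$
\|x\|\le3\kappa\operatorname{dist}(x,W)\qquad(x\in U).\tag{15}
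$$

In particular, $U\cap W=\{0\}$. Write $\Pi$ for orthogonal projection. Taking adjoints in (15) shows that $\Pi_U:W^\perp\to U$ has a right inverse of norm at most $3\kappa$.

**The problem.** Let $\mathbb B_b$ be the ball of radius $b\in[5\kappa e_0,\infty]$ about the origin. Let $F:=\sqrt2\,e_0\langle c,\cdot\rangle$, and let $g$ and $h$ be the indicators of $U\cap\mathbb B_b$ and $W$. Then $\operatorname{dom}P=S=\{0\}$, $P^\star=0$ and $\rho_\infty=\infty$.

The saddle points are the pairs $(0,\nu)$ with $\nu\in W^\perp$ and $\Pi_U(\nabla F+\nu)=0$. They exist because of the right inverse. The step from $z^0=0$ gives $\beta^+=-e_0c/\sqrt2$ and $\nu^+=\Pi_{W^\perp}\beta^+$. Hence $e(z^0)^2=2\|\beta^+\|^2=e_0^2$.

Consider any $z$ with $e=e(z)\le e_0$, and let $\ell,y$ be as in Lemma 2. Since $\beta^+\in U$ and $\beta^++y\in W$, inequalities (15) and (4) give

$$\|\beta^+\|\le3\kappa\|y\|\le3\sqrt2\,\kappa e<b.$$

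Thus $u^+\in U^\perp$, and $\Pi_U(\nabla F+\nu^+)=\Pi_U\nabla\ell$. As $\nu^+\in W^\perp$, the right inverse shows that $\nu^+$ is within $3\kappa\|\nabla\ell\|$ of a dual solution. So $z^+$ is within Euclidean distance $3\kappa\|Mr\|$ of $Z^\star$.

Using $I\preceq M\preceq3I$ for the first estimate, and (15) in (7) for the second, we obtain

$$
\operatorname{dist}_M(z,Z^\star)\le10\kappa\,e(z)\quad\text{if }e(z)\le e_0,\qquad R(\rho)\le\min\{3\sqrt2\,\kappa\rho,\ b\}.\tag{16}
$$

**The oracle.** Fix $\phi_1,\dots,\phi_J$ in advance, which determines $F$. At the $i$-th call, choose $\phi_{J+i}$ orthogonal to all earlier $\phi_j$ and to the first $i$ query points. After the last call, choose the remaining vectors orthogonal to the earlier ones and to all queries. This is possible because $p\ge n+N$.

The $i$-th query $x$ is orthogonal to $\phi_j$ for all $j\ge J+i$. Hence $\Pi_Ux$ and $\Pi_Wx$ depend only on $\phi_1,\dots,\phi_{J+i}$, and these projections determine the answer to the call. The construction is therefore consistent, and every query is orthogonal to $\phi_n$.

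**Part (a).** Take $b=\infty$. By (16), $\Gamma(\rho)\le10\kappa e_0+12\kappa\rho\le22\kappa\rho$ for $\rho\ge e_0$.

For finite $t\in(0,R_\beta]$, replace $U$ by $U+[-t,0]\xi$. This set is the orthogonal sum of $U$ and a segment of $\mathbb R\phi_n$ containing $0$. Its projection and support function agree with those of $U$ at every query. The method therefore returns the same output on the modified problem.

The modified feasible set is $[-t,0]\xi\subseteq D$. The modified problem is polyhedral with finite value, so it has a saddle point. Safety and (14) give

$$\mathrm{LB}\le-\sqrt2\,e_0t\langle c,\xi\rangle\le-te_0\exp\big(-(N+2)/\kappa\big).$$

Letting $t\uparrow R_\beta$ proves (a).

**Part (b).** Take

$$\kappa:=N+2,\qquad e_0:=(25\kappa)^{-1/(1-\theta)},\qquad b:=5\kappa e_0\le1.$$

For $z\in\Omega$ and $\rho\ge e(z)$, estimate (16) gives

$$\Gamma(\rho)\le(10+10\sqrt2)\,\kappa\min\{\rho,e_0\}\le25\kappa\,e_0^{1-\theta}\rho^\theta=\rho^\theta.$$

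Hence EB$(\theta,1,1)$ holds.

Replace $U\cap\mathbb B_b$ by $(U+\mathbb R\phi_n)\cap\mathbb B_b$. Again, no answer changes. The modified feasible set is compact and lies in $D$. The origin is in the relative interior of both constraint sets, so a saddle point exists. The point $-b\xi$ is now feasible, and by (14) its objective value is at most $-be_0\exp(-1)$. Safety gives

$$P^\star-\mathrm{LB}\ge be_0\exp(-1)\ge\tfrac1{14}(25\kappa)^{-(1+\theta)/(1-\theta)}.$$

Finally, suppose the method evaluates $T$ at a point with residual $e\le e_0$. The resulting cut $\ell$ is the same for both problems, so $\ell(-b\xi)\le-be_0\exp(-1)$. On the original problem, (16) gives $\delta\le2b$. Lemma 2 then gives

$$\ell(-b\xi)\ge-\delta e-\sqrt2\,be\ge-(2+\sqrt2)\,be.$$

Comparing the two inequalities yields $e\ge e_0/10$. ∎
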